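# A Nonmonotone Coderivative-Based Newton–Secant Method: Superlinear Convergence beyond Semismoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Newton methods for $C^{1,1}$ functions owe their fast local convergence to semismoothness of the gradient. We show that the attainable rate is governed by a different quantity, the entropy $h$ of the second-order difference quotients at the solution. This entropy is zero if the gradient is semismooth\* or directionally differentiable, and also for self-similar functions with neither property. We add one secant trial per iteration to a safeguarded form of the nonmonotone coderivative-based Newton method of Kazemdehbashi, Liu and Mordukhovich. Under local convexity and metric subregularity, the new method converges with R-factor at most $\exp(-c/h)$ for some $c>0$, without knowing $h$. In particular, it is R-superlinear whenever $h=0$. Solutions need not be isolated, and the generalized Hessians need not be accurate. Under tilt stability, semismoothness\* and vanishing Hessian errors, the rate is Q-superlinear for all line search parameters. The dependence on $h$ is optimal: for each small $h>0$, no deterministic method can guarantee an R-factor below $2^{-1/h}$ per evaluation.

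## 1 Introduction

Newton's method for the problem
$$
\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n \tag{1.1}
$$
converges superlinearly to a nondegenerate minimizer of a $C^2$ function, because such a function resembles one quadratic form at all small scales. Many objectives are only of class $C^{1,1}$, that is, differentiable with a locally Lipschitz gradient. For these, smoothness is replaced by semismoothness of the gradient [2, 3] or by the semismooth\* property [4]. Newton methods built on the coderivative of the gradient were introduced in [5] and globalized by Armijo and Wolfe line searches in [6, 7].

In [1], Kazemdehbashi, Liu and Mordukhovich proposed the Nonmonotone Coderivative-based Newton (NCN) method, which uses a Hybrid Adaptive Nonmonotone (HAN) line search and admits inexact second-order information. Their main result [1, Proposition 4.2] states that an accumulation point $\bar x$ is a tilt-stable minimizer, approached Q-superlinearly, under four local hypotheses:

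- **(H1)** $\nabla f$ is metrically regular around $\bar x$.
- **(H2)** $\nabla f$ is semismooth\* at $\bar x$.
- **(H3)** The error in the generalized Hessian is $o(\|x_k-\bar x\|)$.
- **(H4)** Either $\nabla f$ is directionally differentiable at $\bar x$, or the line search constants obey bounds involving the local moduli of $\nabla f$.

Much recent work weakens (H1). Lee and Wright [8] use error bounds together with a uniformly continuous Jacobian, and Hu et al. [9] use an error bound together with smoothness along a manifold. The methods in [10, 11] reach nonisolated minimizers superlinearly under the Polyak–Łojasiewicz inequality and local convexity, given either $C^2$ smoothness or semismoothness with a Dennis–Moré-type condition. Charisopoulos and Davis [12] obtain superlinear rates without Hessians for sharp semismooth problems. All these results retain (H2) or a similar property. Our purpose is to determine how far that hypothesis can be relaxed.

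To this end, we define the *second-order entropy* $h=h(f,\bar x)$. It is the exponential growth rate of the number of different shapes that $f$ displays as one zooms in on $\bar x$. We then construct the Nonmonotone Coderivative-based Newton–Secant (NCNS) method. Besides the Newton step, it tries a secant step through the earlier iterate whose recent history best matches the present one.

The paper makes three contributions. First, we prove that NCNS uses a bounded number of evaluations per iteration and satisfies
$$
\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}\le\exp(-c_*/h),\qquad c_*>0 .
$$
Thus R-superlinear convergence holds with (H1) weakened to metric subregularity of a locally convex function, (H2) weakened to $h=0$, and (H3) and (H4) removed. Second, in the tilt-stable semismooth\* setting of [1], the method remains Q-superlinear without (H4) and with Hessian errors that are merely $o(1)$. Third, we prove a lower bound of the same order in $h$ for all deterministic methods. Hence zero is the exact entropy threshold for a superlinear guarantee.

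Several ingredients come from other fields. Our entropy adapts Bowen's definition [13] to the magnification dynamics of fractal geometry [14]. Extrapolation between nonconsecutive terms of periodic-linear sequences was studied by Delahaye [15]. Prediction by the longest match goes back to Ehrenfeucht and Mycielski [16], and the rule that a neighbor may be used only twice is due to Blanchard [17]. The link between entropy and predictability of individual sequences is developed in [18]. The safeguard that halves a residual by a fallback method follows [12], and the lower bound uses a resisting oracle as in [19].

Section 2 collects the tools and introduces the entropy. Section 3 describes the method, and Section 4 contains the main theorem. Section 5 proves the lower bound, and Section 6 discusses limitations. Two auxiliary lemmas are proved in the appendices.

## 2 Tools of Variational Analysis

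We write $\mathbb B_\delta$ for the closed ball of radius $\delta$ about the origin and $\log$ for the natural logarithm. Let $f$ be of class $C^{1,1}$. Its *generalized Hessian* is the coderivative
$$
D^*\nabla f(x)(d):=\{v\mid (v,-d)\in N_{\operatorname{gph}\nabla f}(x,\nabla f(x))\},
$$
where the normal cone is the limiting one. Let $\partial_C^2f(x)$ be the Clarke generalized Jacobian of $\nabla f$, which consists of symmetric matrices. By [20, Theorem 9.62],
$$
\emptyset\ne D^*\nabla f(x)(d)\subset\{Ad\mid A\in\partial_C^2f(x)\}. \tag{2.1}
$$
By [4, Proposition 3.7], $\nabla f$ is *semismooth\** at $\bar x$ if and only if
$$
\sup_{A\in\partial_C^2f(x)}\|\nabla f(x)-\nabla f(\bar x)-A(x-\bar x)\|=o(\|x-\bar x\|). \tag{2.2}
$$

The gradient is *metrically subregular* at a stationary point $\bar x$ with modulus $\kappa>0$ if
$$
\operatorname{dist}\big(x;(\nabla f)^{-1}(0)\big)\le\kappa\|\nabla f(x)\|\quad\text{for all }x\text{ near }\bar x. \tag{2.3}
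$$
About *tilt-stable* minimizers we need only one fact: a $C^{1,1}$ function is strongly convex near such a point. This follows from the uniform second-order growth condition in [22, Theorem 3.2]. In particular, tilt stability implies local convexity and (2.3).

We now define the entropy. Consider the second-order difference quotients
$$
f_r(u):=\frac{f(\bar x+ru)-f(\bar x)-r\langle\nabla f(\bar x),u\rangle}{r^2},\qquad r>0 .
$$

**Definition 2.1 (Second-order entropy).** Given $\varepsilon,T>0$, a set of positive numbers is *$(\varepsilon,T)$-small* if any two of its elements $r,r'$ satisfy
$$
|f_r(u)-f_{r'}(u)|\le\varepsilon\|u\|^2\quad\text{whenever }e^{-T}\le\|u\|\le1 .
$$
Let $N(\varepsilon,T)$ be the least number of such sets that cover $(0,\bar r]$ for some $\bar r>0$. The *second-order entropy* of $f$ at $\bar x$ is
$$
h(f,\bar x):=\sup_{\varepsilon>0}\ \limsup_{T\to\infty}\frac{\log N(\varepsilon,T)}{T}\in[0,\infty].
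$$

The functions $f_r$ with $r\le1$ vanish at $0$ and are equi-Lipschitz on $\mathbb B_1$. Hence $N(\varepsilon,T)$ is finite by the Arzelà–Ascoli theorem. Intersecting coverings gives $h(f+g,\bar x)\le h(f,\bar x)+h(g,\bar x)$.

**Proposition 2.2 (Functions of zero entropy).** *Each of the following conditions implies $h(f,\bar x)=0$:*

*(i) $\nabla f$ is semismooth\* at $\bar x$;*

*(ii) $\nabla f$ is directionally differentiable at $\bar x$;*

*(iii) for some $\tau\in(0,1)$, $f_1(\tau u)=\tau^2f_1(u)+o(\|u\|^2)$ as $u\to0$.*

*Proof.* We may assume $\bar x=0$ and $f=f_1$. We first show that (i) and (ii) each imply
$$
\nabla f(x/2)=\tfrac12\nabla f(x)+o(\|x\|). \tag{2.4}
$$
Under (ii), the Lipschitz mapping $\nabla f$ differs from its positively homogeneous directional derivative by $o(\|x\|)$, which gives (2.4). Under (i), put $\psi(t):=\nabla f(tx)$. By Clarke's mean value theorem [21, Proposition 2.6.5], $\psi'(t)\in\partial^2_Cf(tx)x$ for almost every $t$. So (2.2) yields $t\psi'(t)-\psi(t)=o(\|x\|)$ uniformly for such $t\in[\frac12,1]$. Integrating $(\psi(t)/t)'$ gives (2.4). Integrating (2.4) along $[0,x]$ gives (iii) with $\tau=\frac12$.

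Now assume (iii) and fix $\varepsilon,T$. Every $u$ with $e^{-T}\le\|u\|\le1$ has the form $\tau^iu'$, where $\tau<\|u'\|\le1$ and $0\le i\le T/\log(1/\tau)$. Uniformly in such $u$,
$$
f_r(u)=\tau^{2i}f_r(u')+o(1)\quad\text{as }r\downarrow0 .
$$
Hence the elements of an $(\varepsilon,\log(1/\tau))$-small set that are close enough to zero form a $(2\varepsilon,T)$-small set. Therefore $N(2\varepsilon,T)\le N(\varepsilon,\log(1/\tau))$ for every $T$, and $h=0$. ∎

The next example shows that zero entropy is strictly weaker than both (i) and (ii), and that Newton steps alone do not exploit it.

**Example 2.3.** Define $f:\mathbb R\to\mathbb R$ by $f(0)=f'(0)=0$ and
$$
f'(x)=x\Big(1+\tfrac1{10}\operatorname{dist}(\log|x|;2\mathbb Z)\Big),\qquad x\ne0 .
$$
Outside a countable set, $f''(x)=f'(x)/x\pm\frac1{10}\in[0.9,1.2]$. Thus $f$ is strongly convex and of class $C^{1,1}$. Condition (iii) holds with $\tau=e^{-2}$, so $h(f,0)=0$. However, (2.2) fails, and $f'(x)/x$ has no limit as $x\downarrow0$. Wherever $f''(x)$ exists, the exact Newton step leads to a point of modulus at least $|x|/12$.

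Finally, we recall two facts about the Shannon entropy $\mathsf H$ of random variables with finitely many values; see [23, Chapters 2 and 5].

- **(E1)** Let $Y$ be a function of $Y'$. Then $\mathsf H(X\mid Y)-\mathsf H(X\mid Y')$ is the expected relative entropy of the law of $X$ given $Y'$ with respect to its law given $Y$. A law concentrated on a set of reference probability $\pi$ has relative entropy at least $\log(1/\pi)$.
- **(E2)** A random word $X$ over $N$ letters, of length $|X|$, satisfies $\mathsf H(X)\le(\mathbb E|X|+1)\log(N+1)$. This is the source coding bound for the prefix code obtained by appending an end symbol.

## 3 Nonmonotone Coderivative-Based Newton–Secant Method

From now on, $f$ is of class $C^{1,1}$ and the level set $\Omega:=\{x\mid f(x)\le f(x_0)\}$ is bounded. As in [1], directions are found from the inclusion
$$
-\nabla f(x)\in D^*\nabla\hat f(x)(d)+\mu Rd,\qquad\mu>0. \tag{3.1}
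$$
The $C^{1,1}$ model $\hat f$ and the symmetric matrix $R$ may change at every use of (3.1). We require only that, for a fixed $\Gamma\ge1$,
$$
\Gamma^{-1}I\preceq R\preceq\Gamma I,\qquad\langle v,d\rangle\ge0\ \text{ and }\ \|v\|\le\Gamma\|d\|\quad\text{whenever }v\in D^*\nabla\hat f(x)(d). \tag{3.2}
$$
No relation between $\hat f$ and $f$ is assumed, and even $\hat f=0$ is allowed. By [1, Proposition 3.1], inclusion (3.1) is solvable whenever $\nabla f(x)\neq0$. By (3.2), every solution satisfies
$$
-\langle\nabla f(x),d\rangle\ge\frac{\mu}{\Gamma}\|d\|^2,\qquad\frac{\|\nabla f(x)\|}{\Gamma(1+\mu)}\le\|d\|\le\frac{\Gamma}{\mu}\|\nabla f(x)\|. \tag{3.3}
$$

### 3.1 Secant trials by history matching

Put $r_k:=\|\nabla f(x_k)\|$. The method will ensure $r_{k+1}\le r_k/2$. For $k\geq1$ it selects an index $j=j(k)<k$ and forms the secant point
$$
z_k:=x_k+\frac{r_k}{r_j-r_k}(x_k-x_j). \tag{3.4}
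$$
We also set $z_0:=x_0$. In terms of the normalized errors $w_k:=(x_k-\bar x)/r_k$,
$$
z_k-\bar x=\frac{r_jr_k}{r_j-r_k}(w_k-w_j),\qquad0<\frac{r_jr_k}{r_j-r_k}\le2r_k. \tag{3.5}
$$
A good index is therefore one with $w_j\approx w_k$. Since these vectors are unknown, we compare observed data. The *record* of iteration $k$ is
$$
\xi_k:=\Big(\frac{r_{k+1}}{r_k},\ \frac{x_{k+1}-x_k}{r_k},\ \frac{z_k-x_k}{r_k},\ \frac{f(x_{k+1})-f(x_k)}{r_k^2},\ \frac{f(z_k)-f(x_k)}{r_k^2},\ \frac{\nabla f(z_k)}{r_k}\Big),
$$
with $\xi_k:=0$ for $k<0$. For an integer $m\ge0$, write $j\sim_mk$ if
$$
\lfloor2^m\xi_{j-i}\rfloor=\lfloor2^m\xi_{k-i}\rfloor\quad\text{for }i=1,\dots,m,
$$
where rounding is componentwise. These equivalence relations become finer as $m$ grows. For $0\le j<k$ there is a largest $m$ with $j\sim_mk$, because $\xi_{k-j-1}\ne0=\xi_{-1}$. We call it the *depth* of the match.

**Matching rule.** Among the indices $0\le j<k$ that have been selected fewer than twice, let $j(k)$ be one whose match with $k$ has the greatest depth.

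The index $k-1$ is always available, so the rule is well defined. No index is selected more than twice, so $j(k)\to\infty$.

### 3.2 Algorithm Description

**Algorithm 1 (NCNS).** Choose $x_0\in\mathbb R^n$, $\bar\mu>0$ and any HAN line search parameters (see Appendix A). Put $b_0:=1$. For $k=0,1,2,\dots$, perform the following steps.

1. If $r_k=0$, stop.
2. *Newton trial.* Choose $\mu_k>0$ and solve (3.1) at $x_k$ with $\mu=\mu_k$ to obtain $d_k$. If $\|d_k\|\le\sqrt{r_k}$ and $f(x_k+d_k)\le f(x_k)$, put $\hat x_k:=x_k+d_k$. Otherwise put $\hat x_k:=x_k$.
3. *Secant trial.* Compute $z_k$. Call $k$ *admissible* if $\|z_k-x_k\|\le\min\{10b_kr_k,\sqrt{r_k}\}$. If $k$ is admissible and $f(z_k)\le f(\hat x_k)$, put $y_k:=z_k$. Otherwise put $y_k:=\hat x_k$.
4. *Correction.* From $p_0:=y_k$, generate $p_1,p_2,\dots$ using (3.1) with $\mu=\bar\mu$ and the HAN line search, whose memory starts at $p_0$. Let $x_{k+1}$ be the first $p_i$, $i\ge0$, with $\|\nabla f(p_i)\|\le r_k/2$.
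5. Store $\xi_k$ and put $b_{k+1}:=\max\{b_k,\ (\|\hat x_k-x_k\|+\|x_{k+1}-y_k\|)/r_k\}$.

## 4 Convergence Analysis

We begin with the global behavior, which requires no convexity.

**Proposition 4.1 (Global convergence).** *Algorithm 1 is well defined, and*
$$
f(x_{k+1})\le f(y_k)\le f(\hat x_k)\le f(x_k),\qquad r_{k+1}\le r_k/2 .
$$
*It either stops at a stationary point or generates a bounded sequence whose accumulation points are stationary.*

*Proof.* Let $x_k\in\Omega$. Steps 2 and 3 give $f(y_k)\le f(\hat x_k)\le f(x_k)$. Since $f$ is bounded below on $\Omega$, Lemma A.1 with $\tau=r_k/2$ shows that Step 4 terminates and that $f(x_{k+1})\le f(y_k)$. The assertions follow by induction. ∎

The next theorem is the main result of the paper.

**Theorem 4.2 (Entropy rate and superlinear convergence).** *Let $\bar x$ be an accumulation point of an infinite sequence generated by Algorithm 1. Assume that $f$ is convex near $\bar x$ and that (2.3) holds. If $\bar x$ is not an isolated stationary point, let the parameters satisfy $\inf_k\mu_k>0$. Let $L$ be a Lipschitz constant of $\nabla f$ near $\bar x$. Then:*

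*(i) $x_k\to\bar x$, and there is $W>0$ such that $\|x_k-\bar x\|\le Wr_k$ for all large $k$. If $\bar x$ is isolated, one can take $W=\kappa$. The numbers of function values, gradients and solutions of (3.1) computed per iteration are bounded.*

*(ii) With $h:=h(f,\bar x)$,*
$$
\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}\le\exp\Big(-\frac{c_*}{h}\Big),\qquad c_*:=\frac1{1250\log_2(96WL)} . \tag{4.1}
$$
*For $h=0$ the right-hand side is read as zero, so the convergence is R-superlinear.*

The idea behind (ii) is the following. If convergence is only linear, then the past records and the shape of $f$ together determine the relevant components of $w_k$. Failed secant trials therefore reveal information about the shape of $f$, and the entropy limits how much such information exists.

*Proof.* After translations we may assume $\bar x=0$ and $f(0)=0$. By Proposition 4.1, $\nabla f(0)=0$. Choose $\delta>0$ such that $f$ is convex with $L$-Lipschitz gradient on $\mathbb B_{2\delta}$ and (2.3) holds on $\mathbb B_\delta$. For $x\in\mathbb B_\delta$,
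$$
\|\nabla f(x)\|^2\le2Lf(x),\qquad f(x)\le\langle\nabla f(x),x\rangle,\qquad f(x)\le\kappa\|\nabla f(x)\|^2. \tag{4.2}
$$
The first inequality follows from $f(x-\nabla f(x)/L)\ge0$ and the descent lemma. The other two are the gradient inequality, applied with the origin and with a stationary point nearest to $x$. The latter point lies in $\mathbb B_{2\delta}$, so $f$ vanishes there. The argument proceeds through six claims.

**Claim 1.** *Assertion (i) holds.*

Take $c_1,c_2,M$ from Appendix A and an integer $t>4\kappa/c_2$. Put $J:=t(M+1)$ and $C_1:=Jc_1\sqrt{2\kappa L}$. Suppose that $\|x_k\|+\sqrt{r_k}+C_1r_k\le\delta$. By (4.2), any correction point $p_i\in\mathbb B_\delta$ satisfies
$$
\|\nabla f(p_i)\|^2\le2Lf(x_k)\le2\kappa Lr_k^2 .
$$
Since $\|y_k-x_k\|\le\sqrt{r_k}$, induction and Lemma A.1 show that every generated $p_i$ with $i\le J$ satisfies $\|p_i-y_k\|\le ic_1\sqrt{2\kappa L}\,r_k$ and lies in $\mathbb B_\delta$. If $p_J$ were generated, the same lemma would give $f(p_J)\le\kappa r_k^2-tc_2r_k^2/4<0$, which is impossible. So there are fewer than $J$ correction steps, and
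$$
\|x_{k+1}-y_k\|\le C_1r_k,\qquad\|x_{k+1}-x_k\|\le\sqrt{r_k}+C_1r_k .
$$
The last bounds are summable and $0$ is an accumulation point. Hence some $k$ satisfies $\|x_k\|+\sum_{i\ge k}(\sqrt{r_i}+C_1r_i)\le\delta$. The estimates then hold at all later iterations, and $x_k\to0$. Lemma A.1 bounds the cost of each correction step, so the cost per iteration is bounded.

Next, $\|\hat x_k-x_k\|=O(r_k)$. If $\inf_k\mu_k>0$, this follows from (3.3). If $0$ is isolated, then (2.3) reads $\|x\|\le\kappa\|\nabla f(x)\|$ near $0$, and we apply it to $x_k$ and $\hat x_k$, using $\|\nabla f(\hat x_k)\|\le\sqrt{2\kappa L}\,r_k$. Consequently $b_k$ increases to a finite limit $b$, and
$$
\|x_{k+1}-x_k\|\le\begin{cases}br_k&\text{if }k\text{ is not admissible},\\ 11br_k&\text{if }k\text{ is admissible}.\end{cases} \tag{4.3}
$$
Summation gives $\|x_k\|\le22br_k$. In the isolated case we also have $\|x_k\|\le\kappa r_k$ for large $k$. This proves the claim.

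Put $g_k:=\nabla f(z_k)/r_k$. Since $j(k)\to\infty$, formula (3.5) gives, for all large $k$,
$$
\|w_k\|\le W,\qquad\|z_k\|\le4Wr_k,\qquad\|g_k\|\le4WL,\qquad0\le f(x_k)\le\kappa r_k^2. \tag{4.4}
$$
In particular, the records are bounded. Also $WL\ge1$, because $r_k\le L\|x_k\|$. Define
$$
D:=\lfloor\log_2(96WL)\rfloor,\qquad\theta:=24WL\,2^{-D}<\tfrac12,\qquad\rho_k:=r_{k+D}/r_k .
$$

**Claim 2.** *At least $K/7-O(1)$ of the indices $k\le K$ are admissible.*

Let $j=j(k)$, and suppose that none of $j,j+1,j+2$ is admissible. By (4.3),
$$
\|x_k-x_j\|\le b\sum_{i\ge j}r_i+10b\sum_{i\ge j+3}r_i\le\tfrac92br_j .
$$
Then (3.4) gives $\|z_k-x_k\|\le9br_k$, so $k$ is admissible if it is large. Thus, for every large $k$, one of $k$, $j(k)$, $j(k)+1$, $j(k)+2$ is admissible. These indices do not exceed $k+1$, and a given index appears in this list for at most seven values of $k$. The claim follows.

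**Claim 3.** *If $k$ is large and admissible, then $g_k\neq0$, and with $\hat g_k:=g_k/\|g_k\|$ we have*
$$
\rho_k\le\sqrt{2\kappa L}\,\|g_k\|,\qquad3W\rho_k\le\theta\,|\langle\hat g_k,w_k-w_{j(k)}\rangle| . \tag{4.5}
$$

Admissibility implies $f(x_{k+1})\le f(y_k)\le f(z_k)$. Hence (4.2) gives
$$
0<r_{k+1}\le\sqrt{2Lf(z_k)}\le\sqrt{2\kappa L}\,r_k\|g_k\|,
$$
which proves $g_k\ne0$ and the first inequality. Moreover,
$$
f(z_k)\le\|\nabla f(z_k)\|\langle\hat g_k,z_k\rangle\le\sqrt{2Lf(z_k)}\,\langle\hat g_k,z_k\rangle .
$$
Together with (3.5), this yields
$$
r_{k+1}\le2L\langle\hat g_k,z_k\rangle\le4Lr_k|\langle\hat g_k,w_k-w_{j(k)}\rangle| .
$$
The second inequality now follows from $r_{k+D}\le2^{1-D}r_{k+1}$.

**Choice of parameters.** If $k^{-1}\log(1/r_k)\to\infty$, then (4.1) is immediate. Otherwise, fix any finite $\lambda>\liminf_kk^{-1}\log(1/r_k)$. Since $\|x_k\|\le Wr_k$, it suffices to prove
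$$
1250\,D\lambda h\ge1 . \tag{4.6}
$$
Below, $K$ runs through the infinitely many integers with $\log(r_0/r_K)\le\lambda K$. Put $\Lambda:=e^{100\lambda}$. For every $t\ge1$ we have $\sum_{k=0}^{K-t}\log(r_k/r_{k+t})\le t\lambda K$, and therefore
$$
\#\{k\le K-t\mid r_k/r_{k+t}>\Lambda^t\}\le K/100. \tag{4.7}
$$

Define
$$
\eta:=\Lambda^{-D},\qquad\zeta:=\frac{W\eta^2}{4\sqrt{2\kappa L}},\qquad C_2:=\kappa+1+L+2LW^2,\qquad\sigma:=4W+1 .
$$
Choose an integer $m_0\ge1$ with $2^{-m_0}C_2\le\zeta/2$. Partition $\mathbb B_{4WL}$ into finitely many parts, say $P$, of diameter at most $\zeta/(4W)$. Put
$$
m:=100Pm_0,\qquad\varepsilon:=(5W\Lambda^m)^{-2}.
$$
Now take any $T>0$ and any integer $q\ge1$, and put $\ell:=m+qD$. Note that $m$ and $\varepsilon$ do not depend on $T$ or $q$.

Color an interval $(0,\bar r]$ with $N:=N(\varepsilon,T)$ colors so that each color class is $(\varepsilon,T)$-small. Fix $a_0\geq1$ such that (4.4), Claim 3 and the inequality $\sigma r_k\le\min\{\delta,\bar r\}$ hold for $k\ge a_0$.

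Call $k\ge a_0+\ell$ *typical* if it is admissible and satisfies the following two conditions:

- **(T1)** $\rho_k\ge\eta$, $\ r_{k-m}\le\Lambda^mr_k$, and $r_{k-\ell}\le\Lambda^\ell r_k$.
- **(T2)** For some $i\in\{m_0,\dots,m\}$, the vectors $g_{k-i}$ and $g_k$ lie in the same part of the partition.

In a block of $m$ consecutive large indices, an index can violate (T2) only if it is among the first $m_0$ indices of the block belonging to its part. So each block contains at most $Pm_0=m/100$ violations. By (4.7) and Claim 2,
$$
\#\{k\le K\mid k\text{ is typical}\}\ge\Big(\frac17-\frac4{100}\Big)K-O(1). \tag{4.8}
$$

For $a\ge a_0$, let $X_a$ be the word formed by the colors of the numbers
$$
\sigma r_ae^{-tT},\qquad t=0,\dots,n_a,\qquad n_a:=\lfloor T^{-1}\log(\sigma r_a/r_{a+\ell})\rfloor .
$$
If $X_a=X_{a'}$ and $r/r'=r_a/r_{a'}$, then
$$
|f_r(u)-f_{r'}(u)|\le\varepsilon\|u\|^2\quad\text{whenever }r_{a'+\ell}\le r'\|u\|\le\sigma r_{a'} . \tag{4.9}
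$$
Indeed, for some $t\in\{0,\dots,n_{a'}\}$ the vector $r'u/(\sigma r_{a'}e^{-tT})$ has norm in $(e^{-T},1]$. Applying Definition 2.1 to this vector and to the equally colored numbers $\sigma r_ae^{-tT}$ and $\sigma r_{a'}e^{-tT}$ gives (4.9) after rescaling.

The last parameter is an integer $\nu\ge\ell$, to be fixed in Claim 4. Put
$$
Q_a^s:=\big(\lfloor2^\nu\xi_a\rfloor,\dots,\lfloor2^\nu\xi_{a+s-1}\rfloor\big).
$$
Given $s\in\{m,m+D,\dots,\ell-D\}$ and $k\ge a_0+s$, we call $Q^s_{k-s}$ the *past* of $k$, $Q^{s+D}_{k-s}$ its *extended past*, and $X_{k-s}$ its *code*.

**Claim 4.** *If $\nu$ is large enough, the following holds for every $s$, every typical $k$, and all $l,l'\ge a_0+s$ having the same past as $k$.*

*(a) If $l$ has the same extended past as $k$, then $\|w_l-w_k\|\le2W\rho_k+W\eta/2$.*

*(b) If $l$ and $l'$ have the same code, then $|\langle\hat g_k,w_l-w_{l'}\rangle|\le W\eta/2$.*

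Within this claim, $o(1)$ denotes quantities tending to zero as $\nu\to\infty$, uniformly in $s,k,l,l'$.

The quantities $\rho_l$ and $(x_{l+D}-x_l)/r_l$ are polynomials in the bounded records $\xi_l,\dots,\xi_{l+D-1}$. In case (a), they therefore differ by $o(1)$ from their values at $k$. The identity
$$
w_l=\rho_lw_{l+D}-\frac{x_{l+D}-x_l}{r_l}
$$
then gives $\|w_l-w_k\|\le2W\rho_k+o(1)$, which proves (a).

For (b), consider for $1\le i\le s$ the quantities
$$
\frac{r_{l-i}}{r_l},\qquad g_{l-i},\qquad\frac{z_{l-i}-x_l}{r_l},\qquad\frac{f(z_{l-i})-f(x_l)}{r_l^2}. \tag{4.10}
$$
They are polynomials in $\xi_{l-s},\dots,\xi_{l-1}$ and in the reciprocals of the first entries of these records. For $l=k$, those first entries are at least $\Lambda^{-\ell}$ by (T1). So for large $\nu$, the values of (4.10) at $k$, $l$ and $l'$ are uniformly bounded and differ by $o(1)$.

Take $i$ from (T2), and put
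$$
a:=l-s,\quad a':=l'-s,\quad r:=r_l,\quad r':=\frac{r_lr_{a'}}{r_a},\quad u:=\frac{z_{l-i}}{r},\quad u':=\frac{z_{l'-i}}{r'} .
$$
The preceding observation gives $r'/r_{l'}=1+o(1)$. Combined with (4.4) and (T1), it also gives
$$
u'-u=w_{l'}-w_l+o(1),\qquad|f_{r'}(u')-f_r(u)|\le\kappa+o(1),\qquad\|u'\|\le4W\Lambda^m+o(1).
$$
Since $i\le s$, we have $r'\|u'\|\le\sigma r_{a'}$. Hence both $ru$ and $ru'$ have norm at most $\sigma r_a\le\delta$.

If $\|u'\|\ge1$, then $r'\|u'\|\ge r_{l'}/2\ge r_{a'+\ell}$ for large $\nu$, and (4.9) gives $|f_r(u')-f_{r'}(u')|\le\varepsilon\|u'\|^2\le1$. If $\|u'\|<1$, both $f_r(u')$ and $f_{r'}(u')$ lie in $[0,L/2]$. In either case,
$$
|f_r(u')-f_r(u)|\le\kappa+1+L+o(1).
$$
The gradient of $f_r$ is $L$-Lipschitz on the segment $[u,u']$, whose length is at most $2W+o(1)$. Therefore
$$
|\langle\nabla f_r(u),u'-u\rangle|\le|f_r(u')-f_r(u)|+\tfrac L2\|u'-u\|^2\le C_2+o(1).
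$$
Here $\nabla f_r(u)=(r_{l-i}/r_l)\,g_{l-i}$ and $r_{l-i}/r_l\ge2^{m_0}$. It follows that
$$
|\langle g_{l-i},w_l-w_{l'}\rangle|\le\zeta/2+o(1).
$$
By (T2), $\|g_{l-i}-g_k\|\le\zeta/(4W)+o(1)$. Thus $|\langle g_k,w_l-w_{l'}\rangle|\le\zeta+o(1)\le2\zeta$ for large $\nu$. Finally, $\|g_k\|\ge\eta/\sqrt{2\kappa L}$ by (4.5) and (T1). Dividing by $\|g_k\|$ proves (b).

Fix such a $\nu$. Let $a$ be uniformly distributed on $\{a_0,\dots,K-\ell\}$, and consider the random variables $X:=X_a$ and $Q^s:=Q_a^s$.

**Claim 5.** *For every $s\in\{m,m+D,\dots,\ell-D\}$ and all large $K$,*
$$
\mathsf H(X\mid Q^s)-\mathsf H(X\mid Q^{s+D})\ge\frac1{1250}.
$$

The index $k=a+s$ is uniform on a set $\mathcal I\subset\{1,\dots,K\}$ of $K-O(1)$ consecutive integers. Split $\mathcal I$ into *cells* of indices with the same past. For $k$ in a cell $C$, let $A_k$ be the set of all $l\in C$ whose code equals the code of some $l'\in C$ having the same extended past as $k$. Put $\pi_k:=|A_k|/|C|$.

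Conditionally on the extended past of $k$, the variable $X$ lies in a set of codes whose probability, conditionally on the past of $k$, is $\pi_k$. So (E1) gives
$$
\mathsf H(X\mid Q^s)-\mathsf H(X\mid Q^{s+D})\ge\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\log\frac1{\pi_k}. \tag{4.11}
$$

For each cell, define the seminorm
$$
|v|_C:=\max\{|\langle\hat g_k,v\rangle|\ :\ k\in C\text{ is typical}\}\le\|v\|,
$$
with the value zero if $C$ contains no typical index. Let $k\in C$ be typical, let $l\in A_k$, and let $l'$ be as in the definition of $A_k$. Claim 4 and $\rho_k\ge\eta$ give
$$
|w_l-w_k|_C\le|w_l-w_{l'}|_C+\|w_{l'}-w_k\|\le3W\rho_k . \tag{4.12}
$$

Let $t_C\geq0$ be the smallest number such that, for some $k_C\in C$, the set
$$
B_C:=\{l\in C\ :\ |w_l-w_{k_C}|_C\le t_C\}
$$
has at least $\frac{49}{50}|C|$ elements. If $k$ is typical and both $k$ and $j(k)$ belong to $B_C$, then (4.5) yields
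$$
0<3W\rho_k\le\theta\,|w_k-w_{j(k)}|_C\le2\theta t_C<t_C .
$$
By (4.12) and the minimality of $t_C$, this forces $\pi_k<\frac{49}{50}$.

It remains to count such indices. By Lemma B.1, $j(k)\sim_\nu k$ for all large $k$. Since $\nu\ge s$ and $k>j(k)\to\infty$, the index $j(k)$ lies in the cell of $k$ for all but $O(1)$ indices $k\in\mathcal I$. At most $K/50$ indices of $\mathcal I$ lie outside $\bigcup_CB_C$, and each of them is selected at most twice. By (4.8), the number of $k\in\mathcal I$ with $\pi_k<\frac{49}{50}$ is therefore at least
$$
\Big(\frac17-\frac4{100}-\frac3{50}\Big)K-O(1)\ge\frac K{25}
$$
for large $K$. Since $\log\frac{50}{49}>\frac1{50}$, the claim follows from (4.11).

**Claim 6.** *Inequality (4.6) holds.*

Sum Claim 5 over the $q$ values of $s$ and apply (E2):
$$
\frac q{1250}\le\mathsf H(X\mid Q^m)-\mathsf H(X\mid Q^\ell)\le\mathsf H(X)\le(\mathbb En_a+2)\log(N+1).
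$$
We have $\mathbb E\log(r_a/r_{a+\ell})\le\ell\lambda K/(K-O(1))$. Letting $K\to\infty$ gives
$$
\frac q{1250}\le\big((m+qD)\lambda+\log\sigma+2T\big)\,\frac{\log(N(\varepsilon,T)+1)}{T}.
$$
This holds for all $q$ and $T$, with $m$ and $\varepsilon$ fixed. Divide by $q$, let $q\to\infty$, and then let $T\to\infty$. The result is (4.6). For $h=0$ this is a contradiction, so in that case $k^{-1}\log(1/r_k)\to\infty$. The theorem is proved. ∎

We next check that the modifications preserve the one-step rate in the setting of [1].

**Corollary 4.3 (Q-superlinear convergence).** *Let an accumulation point $\bar x$ of Algorithm 1 be a tilt-stable local minimizer at which $\nabla f$ is semismooth\*. Let $R_k$ be the matrix used in Step 2, and put $v_k:=-\nabla f(x_k)-\mu_kR_kd_k$. Suppose that $\mu_k\to0$ and*
$$
\operatorname{dist}\big(v_k;D^*\nabla f(x_k)(d_k)\big)=o(\|d_k\|+\|x_k-\bar x\|). \tag{4.13}
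$$
*Then $x_k\to\bar x$ Q-superlinearly, and Step 4 eventually performs no line search.*

*Proof.* Normalize $\bar x=0$ and $f(0)=0$. Since $f$ is strongly convex near $0$, Theorem 4.2 gives $x_k\to0$. Moreover, $\|x\|$, $\|\nabla f(x)\|$ and $\sqrt{f(x)}$ are comparable near $0$, and the matrices in $\partial_C^2f(x)$ are uniformly positive definite there.

By (2.1) and (4.13), there are $A_k\in\partial_C^2f(x_k)$ with $A_kd_k-v_k=o(\|d_k\|+\|x_k\|)$. Using (2.2), we get
$$
A_k(x_k+d_k)=\big(A_kx_k-\nabla f(x_k)\big)+(A_kd_k-v_k)-\mu_kR_kd_k=o(\|d_k\|+\|x_k\|).
$$
Since $\|d_k\|\le\|x_k+d_k\|+\|x_k\|$, it follows that $x_k+d_k=o(\|x_k\|)$. Thus Step 2 eventually accepts $x_k+d_k$, and $f(y_k)\le f(x_k+d_k)=o(\|x_k\|^2)$. As $y_k\to0$, we obtain $y_k=o(\|x_k\|)$ and $\nabla f(y_k)=o(r_k)$. Hence $x_{k+1}=y_k$ for all large $k$. ∎

Let us compare these results with [1]. Since $v_k\in D^*\nabla\hat f(x_k)(d_k)$, condition (4.13) holds as soon as the Hausdorff error in (H3) tends to zero, at any speed. Hypothesis (H4) is not used. When (H2) or (H3) fails, Theorem 4.2 still gives an R-superlinear rate for every function in Proposition 2.2 and for finite sums of such functions, provided its other assumptions hold. This includes Example 2.3.

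The theorem also removes the tilt stability assumption from the Lasso application in [1], and it covers the dual SVM problem. For both, the forward-backward envelope with a sufficiently small parameter is convex, is of class $C^{1,1}$, and has the same minimizers as the original problem [1, Proposition 5.2]. These minimizers form a nonempty compact set, so the level sets are bounded. The gradient is piecewise affine, hence directionally differentiable and metrically subregular [24]. Algorithm 1 with $\inf_k\mu_k>0$ therefore terminates or converges R-superlinearly for all problem data.

## 5 Optimality of the Entropy Rate

We now show that no method has an essentially better dependence on $h$. A *deterministic local method* chooses points $t_0,t_1,\dots$, each as a function of the earlier answers. The answer at $t_i$ may be any information determined by the germ of $f$ at $t_i$, such as the value, the gradient and the exact generalized Hessian. We count every output point as a query.

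Let $\mathcal F_h$ be the class of $\frac12$-strongly convex functions on $\mathbb R$ that have a $\frac32$-Lipschitz derivative and entropy at most $h$ at their minimizer.

**Theorem 5.1 (Lower bound).** *There is $h_0>0$ with the following property. For every $h\in(0,h_0)$ and every deterministic local method, there exist $f\in\mathcal F_h$, with minimizer $\bar x$, and $C>0$ such that*
$$
|t_i-\bar x|\ge C\,2^{-i/h}\quad\text{for all }i\ge0 .
$$

*Proof.* Fix $\Psi\in C^\infty(\mathbb R)$ supported in $(-1,1)$ with $\Psi(t)=t$ for $|t|\le\frac12$. Choose $a\in(0,\frac15]$ with $a\max|\Psi''|\le\frac12$, and put $h_0:=1/\log_2(1/a)$. Then $\tau:=2^{-1/h}<a$. For a sequence $\omega=(\omega_i)_{i\ge0}$ of signs $\pm1$, define
$$
m_0:=0,\qquad m_{i+1}:=m_i+a\omega_i\tau^i,\qquad I_i:=[m_i-\tau^i,m_i+\tau^i],
$$
$$
f^\omega(x):=\frac{x^2}2-a\sum_{i\ge0}\omega_i\tau^{2i}\,\Psi\Big(\frac{x-m_i}{\tau^i}\Big).
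$$

**Claim 1.** *The function $f^\omega$ is $\frac12$-strongly convex, its derivative is $\frac32$-Lipschitz, and its minimizer is $\bar x^\omega:=\lim_im_i$.*

The series and its first derivative converge uniformly. The second derivative of the $i$th term vanishes outside $I_i$ and on the middle half of $I_i$. This middle half contains $I_{i+1}$, because $a+\tau<\frac12$. So at each point at most one term has a nonzero second derivative. Every truncation of $f^\omega$ thus has second derivative in $[\frac12,\frac32]$, which gives the first two assertions in the limit. Since $\bar x^\omega$ lies in all the middle halves,
$$
(f^\omega)'(\bar x^\omega)=\bar x^\omega-a\sum_{i\ge0}\omega_i\tau^i=0 .
$$

**Claim 2.** *We have $h(f^\omega,\bar x^\omega)\le h$.*

Put $F^\omega(u):=f^\omega(\bar x^\omega+u)-f^\omega(\bar x^\omega)$ and $\omega^{(i)}:=(\omega_i,\omega_{i+1},\dots)$. For $i\ge1$ and $|u|\le1$,
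$$
|\bar x^\omega+\tau^iu-m_{i-1}|\le\tau^{i-1}\Big(\frac a{1-\tau}+\tau\Big)<\frac{\tau^{i-1}}2 .
$$
The first $i$ terms of the series are therefore affine on this range. Comparing the remaining terms, we obtain
$$
\tau^{-2i}F^\omega(\tau^iu)=F^{\omega^{(i)}}(u),\qquad|u|\le1,
$$
because the two sides differ by an affine function and both vanish to first order at $0$. Hence, for $r=\vartheta\tau^i$ with $\vartheta\in(\tau,1]$, we have $f^\omega_r(u)=\vartheta^{-2}F^{\omega^{(i)}}(\vartheta u)$ on $[-1,1]$.

If two sign sequences share their first $p$ entries, then their minimizers differ by $O(\tau^p)$, and so do the derivatives of their functions, uniformly on $\mathbb R$. Let $r'=\vartheta'\tau^{i'}$ with $\vartheta'\in(\tau,1]$, and suppose that $\omega^{(i)}$ and $\omega^{(i')}$ share their first $p$ entries. Integrating the derivatives gives
$$
|f^\omega_r(u)-f^\omega_{r'}(u)|\le C'\big(\tau^p|u|+|\vartheta-\vartheta'|u^2\big),\qquad|u|\le1,
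$$
where $C'$ depends only on $\Psi$ and $\tau$.

Given $\varepsilon>0$, choose $p=T/\log(1/\tau)+O(1)$ with $C'\tau^pe^T\le\varepsilon/2$. Divide $(\tau,1]$ into intervals of length at most $\varepsilon/(2C')$. Grouping the scales by their $p$ signs and by the interval containing $\vartheta$ produces $(\varepsilon,T)$-small sets. Thus $N(\varepsilon,T)=O(2^p)=O(e^{hT})$, which proves the claim.

**Claim 3.** *The signs can be chosen so that the asserted bound holds.*

When $t_i$ is queried, suppose that $\omega_0,\dots,\omega_{i-1}$, and hence $m_i$, have been fixed. Choose $\omega_i$ with $\omega_i(t_i-m_i)\le0$. Then $|t_i-m_{i+1}|\ge a\tau^i$, so
$$
\operatorname{dist}(t_i;I_{i+1})\ge(a-\tau)\tau^i>0 .
$$
All later terms of the series are supported in $I_{i+1}$. The answer at $t_i$ is therefore independent of the later signs, and the construction is consistent. Since $\bar x^\omega\in I_{i+1}$, the theorem holds with $C=a-\tau$. ∎

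On $\mathcal F_h$ we may take $W=\kappa=2$ and $L=\frac32$ in Theorem 4.2, and the eventual cost per iteration is bounded independently of $h$. So Algorithm 1 reaches accuracy $\epsilon$ within
$$
(C_0h+o(1))\log_2(1/\epsilon)
$$
evaluations, where $C_0$ depends only on $\Gamma$ and the parameters of the algorithm. By Theorem 5.1, every deterministic local method needs at least $h\log_2(1/\epsilon)-O(1)$ evaluations on some member of $\mathcal F_h$. The two bounds agree up to a constant factor. In particular, the condition $h=0$ in Theorem 4.2 cannot be replaced by any positive bound on the entropy, even with strong convexity and exact generalized Hessians.

## 6 Conclusion

Semismoothness\* is sufficient for superlinear convergence in $C^{1,1}$ optimization, but it is not necessary. For locally convex functions with a metrically subregular gradient, the NCNS method converges R-superlinearly whenever the second-order entropy vanishes, however inaccurate its bounded second-order models are. For small positive entropy, its asymptotic evaluation complexity is optimal up to a constant factor among deterministic methods.

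These results are asymptotic. They count evaluations and direction computations, but not the storage and search of the records. In high dimension, useful matches may appear only after very many iterations, and we make no claim about practical performance. It remains open whether local convexity can be removed and whether the same rate is attainable with bounded memory.

## Appendix A: The HAN Line Search

We recall the line search of [1, Appendix A]. Its parameters include $c,\beta\in(0,1)$, $\gamma>1$ and an integer $S\ge0$. At a point $p_i$ with direction $d$, it starts from $\alpha=1$ and tests
$$
f(p_i+\alpha d)\le\max_{0\le t\le\min\{i,M'\}}f(p_{i-t})+c\alpha\langle\nabla f(p_i),d\rangle. \tag{A.1}
$$
The memory $M'$ equals $0$, $M_1$ or $M_2$, according to the position of $\alpha$ relative to two thresholds. If (A.1) fails, $\alpha$ is replaced by $\beta\alpha$. If it holds, $\alpha$ is accepted, with one exception: in the lowest range, a failed Wolfe curvature test replaces $\alpha$ by $\gamma\alpha$. This happens at most $S$ times. Put $M:=\max\{M_1,M_2\}$.

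**Lemma A.1.** *There are $c_1,c_2>0$ such that every correction phase with $p_0\in\Omega$ has the following properties.*

*(i) The number of trials in each line search is uniformly bounded.*

*(ii) $f(p_i)\le f(p_0)$ and $\|p_{i+1}-p_i\|\le c_1\|\nabla f(p_i)\|$.*

*(iii) If $p_{t(M+1)}$ is generated and $\|\nabla f(p_i)\|\ge\tau>0$ for all $i<t(M+1)$, then $f(p_{t(M+1)})\le f(p_0)-tc_2\tau^2$.*

*Proof.* Suppose $p_i\in\Omega$. Every trial step size is at most $\gamma^S$. By (3.3), all trial points lie in a fixed ball containing $\Omega$, on which $\nabla f$ has a Lipschitz constant $L_0>0$. The descent lemma and (3.3) show that (A.1) holds, for every memory, whenever
$$
\alpha\le\alpha^*:=\frac{2(1-c)\bar\mu}{\Gamma L_0}.
$$
Thus all trial step sizes are at least $\alpha_0:=\min\{1,\beta\alpha^*\}$. There are at most $\log(\gamma^S/\alpha_0)/\log(1/\beta)$ reductions, which proves (i).

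Put $F_i:=\max_{0\le t\le\min\{i,M\}}f(p_{i-t})$ and
$$
c_1:=\frac{\gamma^S\Gamma}{\bar\mu},\qquad c_2:=\frac{c\alpha_0\bar\mu}{\Gamma^3(1+\bar\mu)^2}.
$$
By (3.3) and (A.1),
$$
\|p_{i+1}-p_i\|\le c_1\|\nabla f(p_i)\|,\qquad f(p_{i+1})\le F_i-c_2\|\nabla f(p_i)\|^2 .
$$
By induction, $F_i$ is nonincreasing and all $p_i$ lie in $\Omega$. This proves (ii). If the gradient norms at $p_i,\dots,p_{i+M}$ are at least $\tau$, then $F_{i+M+1}\le F_i-c_2\tau^2$. Iterating this estimate gives (iii). ∎

## Appendix B: The Matching Rule

**Lemma B.1.** *If the records are bounded, then for every $m$ we have $j(k)\sim_mk$ for all but finitely many $k$.*

*Proof.* The relation $\sim_m$ has finitely many classes, say $P$. Call $k\ge1$ a *miss* if $j(k)\not\sim_mk$. Fix $K$. Let $E_C$ be the number of misses $k\le K$ in a class $C$, and put $E:=\sum_CE_C$.

Suppose $E_C\ge1$. Let $k$ be the last of these misses, and let $n_C\ge E_C-1$ be the number of members of $C$ smaller than $k$. Each of these members was selected twice before iteration $k$, since otherwise the matching rule would give $j(k)\sim_mk$.

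At most $n_C-(E_C-1)$ of these $2n_C$ selections were made at iterations belonging to $C$. Hence at least
$$
n_C+E_C-1\ge2(E_C-1)
$$
of them were made at iterations outside $C$, and all those iterations are misses. Each miss makes exactly one selection. Summing over the classes gives $2(E-P)\le E$. Thus $E\le2P$ for every $K$. ∎
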